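\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Minimal Accelerometer Arrays for Second Order Attitude Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many accelerometer axes are needed to estimate attitude and angular velocity with a magnetometer and no gyroscope.
The body rotates about a known non-accelerating point, its speed has a known bound, and its angular acceleration is arbitrary.
The asymptotic estimation error is required to be at most proportional to small sensor errors.
We prove that an array meets this requirement for some positive speed bound if and only if no real projective line meets all of its sensing lines.
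Three axes therefore never suffice, while for every speed bound some array of four axes does.
The observer of Ng, van Goor, Mahony and Hamel uses twelve.
We also show that almost every array of four axes fails above a finite speed, whereas almost every array of five axes works for every speed bound.
Sufficiency is proved with a finite-dimensional, globally exponentially convergent observer that depends on the speed bound.
\end{abstract}

\section{INTRODUCTION}

This paper studies the smallest accelerometer arrays that can replace a gyroscope in attitude estimation.
Such arrays are of interest when a gyroscope would saturate or be damaged, and each additional axis has to be mounted, aligned and calibrated.

Accelerometer arrays have been studied for a long time.
Padgaonkar \textit{et al.}~\cite{Padgaonkar} measured angular acceleration with nine axes, and Chen \textit{et al.}~\cite{Chen} did so with six.
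Tan and Park~\cite{Tan} described feasible six-axis arrays through the matrix of line coordinates of the sensors.
Maynard and Vikas~\cite{Maynard} and Yamamoto \textit{et al.}~\cite{Yamamoto} showed that four triaxial sensors are needed to solve linearly for the angular acceleration and the quadratic velocity terms.
These counts allow arbitrary translation, use no magnetometer, and do not concern convergence of an attitude estimate.
Trimpe and D'Andrea~\cite{Trimpe} used several triaxial sensors to find the tilt of a body on a fixed pivot.

Nonlinear observers offer other ways to remove sensors.
Magnis and Petit~\cite{Magnis} estimated angular velocity from vector measurements and Euler's equations, and Fiot \textit{et al.}~\cite{Fiot} derived a substitute for the gyroscope signal from the vector measurements.
Recently, Melis \textit{et al.}~\cite{Melis} reduced the number of scalar accelerometer and magnetometer channels while retaining a gyroscope.
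The closest work is that of Ng \textit{et al.}~\cite{Ng}, whose observer needs neither a gyroscope nor a torque model.
It uses a magnetometer and four non-coplanar triaxial accelerometers, neglects the acceleration of the body origin in the gravity measurement, and converges almost globally.

In this paper, we keep the model of \cite{Ng} and ask how far its twelve accelerometer axes can be reduced.
One might expect to need six, three for gravity and three for angular acceleration.
The answer is four, and it comes from the classical problem of finding a line that meets several given lines in space.
For rotation about a non-accelerating point, a known speed bound, and estimators with finite gain from sensor error to asymptotic estimation error, our contributions are the following.
\begin{itemize}
\item We prove that an array works for some speed bound exactly when its sensing lines have no common real transversal. Every array of three axes fails, as does every pair of triaxial accelerometers.
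\item We give, for each speed bound, an explicit array of four axes that admits a globally exponentially convergent observer.
\item We show that almost every array of four axes has a finite speed limit, beyond which two different motions produce identical measurements.
\item We show that almost every array of five axes has no speed limit, and give an explicit example.
\end{itemize}

Section 2 defines the model and the estimation problem.
Section 3 analyses pairs of motions with equal measurements.
Section 4 constructs the observer, Section 5 proves the sensor counts, and Section 6 concludes.

\section{PROBLEM FORMULATION}

A \emph{motion} is a $C^2$ curve $R:[0,\infty)\to\SO(3)$. Its angular velocity $\Omega$ and angular acceleration $\theta$ satisfy the second order kinematics
\[
\dot R=R\Omega^\times,\qquad \dot\Omega=\theta,
\]
where $\Omega^\times z=\Omega\times z$. No model or bound for $\theta$ is assumed.

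\subsection{Measurements}

The inertial directions $e_3$ of gravity and $\mathring m$ of the magnetic field are known unit vectors with $\kappa:=|\mathring m\times e_3|>0$. Write
\[
m=R^\top\mathring m,\qquad \gamma=R^\top e_3,\qquad w=m\times\gamma .
\]
Each of these vectors solves $\dot z=z\times\Omega$, and $|w|=\kappa$.
The pair $(m,w/\kappa)$ can be any orthonormal pair.
The magnetometer measures $m$.

A \emph{sensor} is a single-axis accelerometer with position $r\in\R^3$ and direction $u\in S^2$ in the body frame.
An \emph{array} is a list of $n$ sensors.
The body origin does not accelerate, so sensor $i$ reads
\[
y_i=u_i\cdot\big(g\gamma+\theta\times r_i+\Omega\times(\Omega\times r_i)\big),
\]
with $g>0$. Let $U$ and $A$ have rows $u_i^\top$ and $(r_i\times u_i)^\top$. Then
\[
y=gU\gamma+A\theta+Q(\Omega)
\]
with $Q$ quadratic. We write $Q(\cdot,\cdot)$ for the associated symmetric bilinear map.

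\subsection{Admissible arrays}

\begin{definition}\label{def}
An array is \emph{$V$-admissible} if there are constants $K,d_0>0$ and a map from the measured signal $(y,m)+d$ to a signal $(\hat R,\hat\Omega)$ such that
\begin{equation}\label{gain}
\limsup_{t\to\infty}\big(|\hat R-R|+|\hat\Omega-\Omega|\big)\le K\|d\|_\infty
\end{equation}
for every motion with $|\Omega|\le V$ and every continuous $d$ with $\|d\|_\infty\le d_0$.
The \emph{speed limit} $V^*\in[0,\infty]$ is the supremum of such $V>0$, and is zero if there is none.
\end{definition}

The map need not be causal, continuous or finite-dimensional.
A small acceleration of the origin can be included in $d$.

\begin{remark}
The role of $d$ in \eqref{gain} is to exclude differentiation of the measurements.
A triaxial accelerometer at the origin and the magnetometer determine $R$, and hence $\Omega$, from exact data, but they do not do so with finite gain.
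Hautus~\cite{Hautus} draws the same distinction for linear systems with unknown inputs.
\end{remark}

\section{SYMMETRY OF THE MEASUREMENTS}

The magnetometer is invariant under rotations about $\mathring m$.
Two motions that it cannot distinguish can therefore be written as opposite rotations of a common middle motion.
In these coordinates the difference of the accelerometer readings takes a simple form.

\subsection{Mirror pairs}

Define the $n\times3$ matrix $C(m)$ by $(C(m)\omega)_i=(u_i\times m)\cdot(\omega\times r_i)$.

\begin{lemma}\label{mirror}
Let $R_\pm=\exp(\pm\psi\,\mathring m^\times)R$ for a scalar function $\psi(t)$, and let $m,\gamma,w,\Omega$ refer to $R$.
Then $m_\pm=m$, $\Omega_\pm=\Omega\pm\dot\psi m$, and
\[
\tfrac12(y_+-y_-)=\ddot\psi\,Am+2\dot\psi\,C(m)\Omega-g\sin\psi\;Uw .
\]
If $R$ and $\dot\psi$ are only locally Lipschitz, this holds almost everywhere, with $\theta_+-\theta_-$ read as the derivative of $\Omega_+-\Omega_-$.
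\end{lemma}

\begin{proof}
The first two claims follow from the definition of $R_\pm$ and its derivative. Since $R_\pm=R\exp(\pm\psi m^\times)$, we obtain
\begin{align*}
\gamma_+-\gamma_-&=-2\sin\psi\;w,\\
\theta_+-\theta_-&=2\ddot\psi\,m+2\dot\psi\,m\times\Omega,\\
Q(\Omega_+)-Q(\Omega_-)&=4\dot\psi\,Q(\Omega,m).
\end{align*}
The identity $(m\times\Omega)^\times=m^\times\Omega^\times-\Omega^\times m^\times$ gives
\begin{equation}\label{cor}
A(m\times\Omega)+2Q(\Omega,m)=2C(m)\Omega,
\end{equation}
and the result follows.
\end{proof}

We treat the equation $y_+=y_-$ and its linearisation together by writing
\begin{equation}\label{twin}
\ddot\psi\,Am+2\dot\psi\,C(m)\Omega=g\,\sigma(\psi)\,Uw .
\end{equation}

\begin{definition}
An array satisfies \emph{condition $(O_V)$} if $\rank A=3$ and the following holds.
Let $R:[0,\infty)\to\SO(3)$ be Lipschitz with $|\Omega|\le V$, and let $\dot\psi$ be locally Lipschitz.
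Suppose that \eqref{twin} holds almost everywhere, either with $\sigma(\psi)=\sin\psi$ and $|\dot\psi|\le V$, or with $\sigma(\psi)=\psi$.
Then $\sigma(\psi)\equiv0$.
\end{definition}

Equation \eqref{twin} is invariant under time reversal, so the condition applies equally on $(-\infty,0]$.
Section 4 shows that $(O_V)$ implies $V$-admissibility.

\subsection{Transversals}

The \emph{sensing line} of a sensor is $r+\R u$.
A \emph{transversal} is a line of real projective space that meets every sensing line.
The line $q+\R m$ is a transversal exactly when $(u_i\times m)\cdot(r_i-q)=0$ for all $i$, that is, when $Am=U(m\times q)$.
The line at infinity of the planes normal to $z$ is a transversal exactly when $Uz=0$.
Hence there is no transversal if and only if
\begin{equation}\label{indep}
Am\text{ and }Uz\text{ are linearly independent for all orthonormal }m,z.
\end{equation}
In that case $\rank A=\rank U=3$. With $l=\max_i|r_i|$, put
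\[
\delta=\min\big\|\alpha Am/l+\beta Uz\big\|_\infty\in(0,1],
\]
where the minimum is over orthonormal $m,z$ and $\max(|\alpha|,|\beta|)=1$.
This number depends on the shape of the array but not on its size.

\begin{lemma}\label{lower}
An array with a transversal has $V^*=0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{mirror} with $R$ constant.

Suppose first that the transversal is at infinity. Choose $R$ with $Uw=0$ and take $\psi\equiv\pi/2$.
Then $R_\pm$ are different rest attitudes with equal measurements, which contradicts \eqref{gain} with $d=0$.

Suppose next that it is $q+\R m$ with $0\ne q\perp m$.
Choose $R$ with this $m$ and with $w=-\kappa\,m\times q/|q|$.
Then $Am=-(|q|/\kappa)Uw$, so $y_+=y_-$ whenever
\[
\ddot\psi+\frac{g\kappa}{|q|}\sin\psi=0 .
\]
This pendulum equation has nonzero periodic solutions of arbitrarily small speed, and the same contradiction follows.

Finally, suppose that it is $\R m$, so that $Am=0$. Take $\psi=\epsilon\sin\nu t$.
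The exact measurement of $R_+$ is a measurement of $R_-$ with $\|d\|_\infty\le2g\epsilon|U|$.
Applying \eqref{gain} to both motions gives $2\epsilon\nu\le2Kg\epsilon|U|$ for every $\nu$ and all sufficiently small $\epsilon$.
This fails for large $\nu$.
\end{proof}

\begin{lemma}\label{slow}
An array with no transversal satisfies $(O_V)$ for $0<V<\frac\delta2\sqrt{g\kappa/l}$.
\end{lemma}

\begin{proof}
Since $\|C(m)\Omega\|_\infty\le lV$, equation \eqref{twin} and the definition of $\delta$ give
\begin{equation}\label{ineq}
|\ddot\psi|\le k_1|\dot\psi|,\qquad k_2|\sigma(\psi)|\le|\dot\psi|,
\qquad k_1=\frac{2V}{\delta},\quad k_2=\frac{g\kappa}{lk_1}.
\end{equation}
The hypothesis gives $k_2>k_1\ge2V$.
If $\dot\psi$ vanishes somewhere, it vanishes identically by Gronwall's inequality, and then $\sigma(\psi)\equiv0$.
Otherwise we may assume $\dot\psi>0$.

In the sine case $|\sin\psi|\le V/k_2<1/2$.
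Subtracting a multiple of $\pi$, which preserves \eqref{ineq}, gives $|\psi|<\pi/6$.
In the linear case $\psi\le0$, since a positive value would grow at least like $e^{k_2t}$, whereas $k_2\psi\le\dot\psi\le\dot\psi(0)e^{k_1t}$.

In both cases $\psi$ is strictly increasing and bounded.
Thus $\dot\psi(t_j)\to0$ along some sequence $t_j\to\infty$, and \eqref{ineq} forces $\psi\to0$.
Integrating the first inequality from $t$ to $t_j$ and passing to the limit gives $\dot\psi(t)\le k_1|\psi(t)|$.
Hence $k_2|\sigma(\psi)|\le k_1|\psi|$, which is false for small nonzero $\psi$.
\end{proof}

\subsection{Hidden paths}

At high speed the term $C(m)\Omega$ is no longer a perturbation.
Let $N(m)=[\,Am\;\;C(m)\,]\in\R^{n\times4}$.
A \emph{hidden path} is a Lipschitz curve $R(s)$ on an open interval, with $R'=R\omega^\times$, such that for some scalar function $\lambda$,
\begin{equation}\label{hidden}
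N(m)\begin{pmatrix}\lambda\\ \omega\end{pmatrix}=Uw\qquad\text{almost everywhere.}
\end{equation}

\begin{lemma}\label{nohidden}
If $\rank A=\rank U=3$ and there is no hidden path, then $(O_V)$ holds for every $V$.
\end{lemma}

\begin{proof}
Suppose that \eqref{twin} holds with $\sigma(\psi)\ne0$ on an interval.
Since $Uw\ne0$, the derivative $\dot\psi$ cannot vanish throughout that interval.
On a small subinterval where $\dot\psi\neq0$, introduce $s$ by $\dot s=g\sigma(\psi)/(2\dot\psi)$.
Dividing \eqref{twin} by $g\sigma(\psi)$ gives \eqref{hidden}, a contradiction.
\end{proof}

\section{OBSERVER DESIGN}

Assume $(O_V)$ throughout this section.
The observer has two stages, both adapted from known designs.
A bank of linear filters followed by a polynomial gives a coarse estimate, as in the work of Boyd and Chua~\cite{Boyd} and in Kazantzis--Kravaris/Luenberger observers~\cite{Andrieu}.
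A Kalman-like observer~\cite{Besancon} is then linearised about that estimate, as in the exogenous Kalman filter of Johansen and Fossen~\cite{Johansen}.

\subsection{Eliminating the angular acceleration}

Let $A^\dagger=(A^\top A)^{-1}A^\top$ and $E=I-AA^\dagger$.
Extend each motion to negative times with constant angular velocity.
Let $\chi$ be the solution, bounded on $\R$, of
\[
\dot\chi=-\chi+\Omega-A^\dagger\big(gU\gamma+Q(\Omega)\big).
\]
Then $\eta=\Omega-\chi$ satisfies $\dot\eta=-\eta+A^\dagger y$. Put
\[
x=(m,\gamma,\chi)\in\R^9,\qquad v=(v_1,v_2,v_3,v_4)=(m,\eta,Q(\eta),Ey).
\]
Since $EA=0$, both signals are bounded uniformly over all motions with $|\Omega|\le V$. They satisfy
\begin{equation}\label{red}
\dot x=f(x,v),\qquad h(x,v)=0,
\end{equation}
where
\begin{align*}
b(x,v)&=gU\gamma+Q(\chi)+2Q(\chi,v_2)+v_3,\\
f(x,v)&=\big(m\times(\chi+v_2),\ \gamma\times(\chi+v_2),\ v_2-A^\dagger b\big),\\
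h(x,v)&=\big(m-v_1,\ Eb-v_4,\ |\gamma|^2-1,\ m\cdot\gamma-\mathring m\cdot e_3\big).
\end{align*}
The maps $f,h$ are affine in $v$ and quadratic in $x$.
Their homogeneous quadratic parts $f_2(x),h_2(x)$ do not depend on $v$.
Write $F=\partial_xf$ and $H=\partial_xh$.

Let $\mathcal K$ be the closure of the set of histories $(x,v)(t+\cdot)$ on $(-\infty,0]$, taken over all these motions and all $t$.
We use locally uniform convergence for $x$ and weak-$*$ convergence in $L^\infty$ for $v$.
By the Arzel\`a--Ascoli and Banach--Alaoglu theorems, $\mathcal K$ is compact and metrisable.
Because $f,h$ are affine in $v$, every element of $\mathcal K$ satisfies \eqref{red} almost everywhere.
Its components $m,\gamma$ define a Lipschitz attitude with angular velocity $\Omega=\chi+v_2$, and $|\Omega|\le V$ by convexity.

\begin{lemma}\label{coarse}
For every $\epsilon>0$ there are an integer $J$ and a polynomial map $P$ such that, on $\mathcal K$,
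\[
|P(\zeta_1,\dots,\zeta_J)-x(0)|\le\epsilon/2,\qquad \zeta_j=\int_{-\infty}^0e^{jt}v(t)\,dt .
\]
\end{lemma}

\begin{proof}
We first show that $v$ determines $x$. Let $(x_\pm,v)\in\mathcal K$.
Then $m_+=m_-$, so the attitudes have the form $R_\pm=\exp(\pm\psi\mathring m^\times)R$ with $\psi$ and $R$ Lipschitz.
From $\Omega_\pm=\Omega\pm\dot\psi m$ we get $|\Omega|,|\dot\psi|\le V$.
Also $2\dot\psi m=\chi_+-\chi_-$, so $\dot\psi$ is Lipschitz.
By \eqref{red},
\[
A(\dot\chi_+-\dot\chi_-)+b_+-b_-=E(b_+-b_-)=0 .
\]
The term $v_3$ cancels in the difference, leaving
$b_+-b_-=gU(\gamma_+-\gamma_-)+Q(\Omega_+)-Q(\Omega_-)$.
Lemma \ref{mirror} now gives \eqref{twin} with $\sigma=\sin$.
By $(O_V)$, $\psi$ is a constant multiple of $\pi$, so $x_+=x_-$.

The $\zeta_j$ are continuous on $\mathcal K$.
They are the moments of $z\mapsto v(\log z)$ on $(0,1)$, so they determine $v$.
They therefore separate the points of $\mathcal K$, and the Stone--Weierstrass theorem applies.
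\end{proof}

\begin{lemma}\label{gram}
There are $T,\mu>0$ such that, along every element of $\mathcal K$, every solution of $\dot\xi=F\xi$ satisfies
$\int_{-T}^0|H\xi|^2dt\ge2\mu|\xi(0)|^2$.
\end{lemma}

\begin{proof}
Otherwise there are elements of $\mathcal K$ and solutions $\xi_k$ with $|\xi_k(0)|=1$ and $\int_{-k}^0|H_k\xi_k|^2\to0$.
Along a subsequence the elements converge in $\mathcal K$ and the $\xi_k$ converge locally uniformly.
The limit satisfies $\dot\xi=F\xi$ and $H\xi=0$ on $(-\infty,0]$, with $|\xi(0)|=1$.

Write $\xi=(\xi_m,\xi_\gamma,\xi_\chi)$.
From $H\xi=0$ we get $\xi_m=0$ and $\xi_\gamma\perp m,\gamma$, so $\xi_\gamma=-\psi w$ for some function $\psi$.
The first two components of $\dot\xi=F\xi$ become
\[
m\times\xi_\chi=0,\qquad -\dot\psi\,w=\gamma\times\xi_\chi,
\]
and hence $\xi_\chi=\dot\psi m$.
The remaining equations give $A\dot\xi_\chi+gU\xi_\gamma+2Q(\Omega,\xi_\chi)=0$.
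By \eqref{cor}, this is \eqref{twin} with $\sigma(\psi)=\psi$.
Thus $\psi\equiv0$ and $\xi\equiv0$, a contradiction.
\end{proof}

\subsection{Proposed observer}

Let $(y^d,m^d)=(y,m)+d$ be the measured signal, and let $\Pi$ be the projection of $\R^9$ onto the closed ball of radius $\epsilon$ about zero.
The coarse stage is
\begin{equation}\label{obs1}
\begin{aligned}
\dot{\hat\eta}&=-\hat\eta+A^\dagger y^d,& \hat v&=(m^d,\hat\eta,Q(\hat\eta),Ey^d),\\
\dot{\hat\zeta}_j&=-j\hat\zeta_j+\hat v,& \bar x&=P(\hat\zeta_1,\dots,\hat\zeta_J).
\end{aligned}
\end{equation}
Let $\bar f,\bar h,\bar F,\bar H$ be the values of $f,h,F,H$ at $(\bar x,\hat v)$, and put $\Delta=\hat x-\bar x$. The second stage is
\begin{equation}\label{obs2}
\begin{aligned}
\dot S&=-aS-\bar F^\top S-S\bar F+\bar H^\top\bar H,\\
\dot{\hat x}&=\bar f+\bar F\Delta+f_2(\Pi\Delta)-S^{-1}\bar H^\top\big(\bar h+\bar H\Delta+h_2(\Pi\Delta)\big).
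\end{aligned}
\end{equation}
With $\hat x=(\hat m,\hat\gamma,\hat\chi)$, the outputs are $\hat\Omega=\hat\chi+\hat\eta$ and a rotation $\hat R$ nearest to
\[
[\,\mathring m\;\;e_3\;\;\mathring m\times e_3\,]^{-\top}\,[\,\hat m\;\;\hat\gamma\;\;\hat m\times\hat\gamma\,]^\top .
\]

\begin{theorem}\label{observer}
Suppose that $(O_V)$ holds. There are parameters $a,\epsilon,J,P$ and constants $K,d_0>0$ with the following property.
For every initial state of \eqref{obs1}--\eqref{obs2} with $S(0)$ symmetric positive definite, there is $c_0$ such that
\[
|\hat R(t)-R(t)|+|\hat\Omega(t)-\Omega(t)|\le c_0e^{-t/2}+K\|d\|_\infty
\]
for all $t\ge0$, all motions with $|\Omega|\le V$, and all continuous $d$ with $\|d\|_\infty\le d_0$.
In particular, the array is $V$-admissible.
\end{theorem}

\begin{proof}
Constants $c$ depend only on the model, the array and $V$.
Constants $c_0$ and times $t_0,t_1$ may also depend on the parameters and initial state of the observer.
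Let $c_F,c_H$ bound $|F|,|H|$ on $\mathcal K$, and set $a=2c_F+3$.
We choose $\epsilon$ first, then $J,P$ from Lemma \ref{coarse}, and finally $d_0\le1$.

The equation for $\hat\eta-\eta$ is stable and linear, so
\begin{equation}\label{verr}
|\hat\eta-\eta|+|\hat v-v|\le c_0e^{-t}+c\|d\|_\infty .
\end{equation}
The matrix $S$ remains positive definite, and the equation for $\hat x$ has linear growth.
The observer state is therefore bounded on bounded time intervals, uniformly in the motion and in $d$.
By \eqref{verr} and Lemma \ref{coarse}, for small $d_0$ there is $t_0$ such that
\[
|\bar x-x|\le\epsilon,\qquad |\bar F-F|+|\bar H-H|\le c\epsilon\qquad(t\ge t_0).
\]

Take $\epsilon$ so small that $c\epsilon\le1$ and that the inequality of Lemma \ref{gram} holds for $(\bar F,\bar H)$, with $\mu$ in place of $2\mu$, on every window of length $T$ after $t_0$.
This is possible by Gronwall's inequality.
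If $\Phi$ is the transition matrix of $\bar F$, then
\begin{align*}
S(t)={}&e^{-a(t-t_0)}\Phi(t_0,t)^\top S(t_0)\Phi(t_0,t)\\
&+\int_{t_0}^te^{-a(t-\tau)}\Phi(\tau,t)^\top\bar H(\tau)^\top\bar H(\tau)\Phi(\tau,t)\,d\tau .
\end{align*}
Since $e^{-a(t-\tau)}|\Phi(\tau,t)|^2\le e^{-(t-\tau)}$, there is $t_1\ge t_0$ such that
\[
\mu e^{-aT}I\le S(t)\le\big(1+(1+c_H)^2\big)I\qquad(t\ge t_1).
\]
These bounds do not depend on $\epsilon$.

Let $\tilde x=\hat x-x$ and $t\ge t_1$. Expand \eqref{red} about $\bar x$.
We have $\Pi(x-\bar x)=x-\bar x$, and the maps $f_2\circ\Pi$ and $h_2\circ\Pi$ have global Lipschitz constant at most $c\epsilon$. Hence
\[
\dot{\tilde x}=(\bar F-S^{-1}\bar H^\top\bar H)\tilde x+\rho,\qquad |\rho|\le c\big(\epsilon|\tilde x|+|\hat v-v|\big).
\]
For sufficiently small $\epsilon$, the Lyapunov function $\mathcal L=\tilde x^\top S\tilde x$ satisfies
\[
\dot{\mathcal L}=-a\mathcal L-|\bar H\tilde x|^2+2\tilde x^\top S\rho\le-\mathcal L+c|\hat v-v|^2 .
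\]
With \eqref{verr}, this gives $|\tilde x|\le c_0e^{-t/2}+c\|d\|_\infty$.
Finally, $|\hat\Omega-\Omega|\le|\tilde x|+|\hat\eta-\eta|$ and $|\hat R-R|\le c\min(1,|\tilde x|)$.
\end{proof}

The estimate $\hat x$ evolves in a vector space, so global convergence does not conflict with the topological obstruction on $\SO(3)$~\cite{Bhat}.

\section{MINIMAL ARRAYS}

Our two examples share three sensors on a circle, each tilted by $45^\circ$ in the tangential direction:
\[
r_j=l(\cos\alpha_j,\sin\alpha_j,0)^\top,\quad
u_j=\frac{e_3+e_3\times r_j/l}{\sqrt2},\quad \alpha_j=\frac{2\pi j}3,\quad j=1,2,3 .
\]
The array $\mathcal A_4$ adds the sensor $(r,u)=(le_3,e_3)$.
The array $\mathcal A_5$ adds instead the two sensors $(0,e_1)$ and $(0,e_2)$.

\subsection{Four axes}

\begin{lemma}\label{exfour}
The array $\mathcal A_4$ has no transversal, and $\det N(e_1)\ne0$.
\end{lemma}

\begin{proof}
The first three sensing lines are disjoint lines of one ruling of the hyperboloid $x_1^2+x_2^2-x_3^2=l^2$.
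A transversal has three points on this quadric, and so lies in it.
The fourth sensing line is the $x_3$-axis, which has no real point on the quadric, even at infinity.

Suppose that $(\lambda,\omega)\in\ker N(e_1)$. The fourth row gives $\omega_1=0$.
The other rows then give $\lambda\sin\alpha_j+\omega_3\cos\alpha_j+\omega_2\cos^2\alpha_j=0$ for $j=1,2,3$, so $\lambda=\omega_2=\omega_3=0$.
\end{proof}

\begin{lemma}\label{fast}
If $n=4$ and $\det N(m)\ne0$ for some $m$, then $V^*<\infty$.
\end{lemma}

\begin{proof}
Near an attitude with this $m$, equation \eqref{hidden} is an analytic differential equation.
Let $R(s),\lambda(s)$ be a solution near $s=0$, and put $\varphi(s)=2\int_0^s\lambda$.
For a constant $p>0$, solve
\[
\dot\psi=pe^{\varphi(s)},\qquad \dot s=\frac{g\sin\psi}{2pe^{\varphi(s)}},\qquad \psi(0)=\frac\pi2,\quad s(0)=0 .
\]
Differentiation shows that $2p^2\int_0^se^{2\varphi}+g\cos\psi$ is constant, and hence zero.
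For large $p$ this keeps $s$ in a small compact interval.
The solution then exists for all time, its derivatives are bounded, and $\psi\to\infty$.

Along $R(s(t))$ we have $2\dot\psi\,\Omega=g\sin\psi\;\omega$ and $\ddot\psi=g\sin\psi\;\lambda$.
By \eqref{hidden} and Lemma \ref{mirror}, the motions $R_\pm$ have identical measurements.
They have bounded speed, and they differ by a half turn whenever $\psi\in\pi/2+\pi\mathbb Z$.
Thus \eqref{gain} fails, with $d=0$, once $V$ exceeds their speeds.
\end{proof}

\subsection{Five axes}

\begin{lemma}\label{exfive}
The array $\mathcal A_5$ satisfies $(O_V)$ for every $V$.
\end{lemma}

\begin{proof}
The directions span $\R^3$, and so do the vectors $\sqrt2\,r_j\times u_j=r_j\times e_3+le_3$ for $j=1,2,3$.
On a hidden path, the two sensors at the origin force $w=\pm\kappa e_3$.
Hence $m\perp e_3$, and $w'=0$ gives $\omega\parallel e_3$.
The vectors $\lambda r_j+\omega\times r_j$ are then orthogonal to $e_3$ and sum to zero, while $(e_3\times r_j)\times m\parallel e_3$.
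Summing the first three rows of \eqref{hidden} gives $0=\pm3\kappa/\sqrt2$.
So there is no hidden path, and Lemma \ref{nohidden} applies.
\end{proof}

Next, we show that no special placement is needed.
We use the dimension theory of semialgebraic sets~\cite{BCR}.
Images under semialgebraic maps are semialgebraic and do not have larger dimension.
If all nonempty fibres have dimension at least $k$ (at most $k$), then the dimension of the domain exceeds that of the image by at least $k$ (at most $k$).
Conditions on the local dimension of a fibre are semialgebraic.

\begin{lemma}\label{generic}
Outside a semialgebraic subset of dimension at most $24$ of the $25$-dimensional space $(\R^3\times S^2)^5$, an array has no transversal and no hidden path.
\end{lemma}

\begin{proof}
Write $\bar r=(r,1)\in\R^4$, and call a sensor \emph{blind} to $G\in\R^{3\times4}$ if $u^\top G\bar r=0$.
Equation \eqref{hidden} says that every sensor is blind to
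\[
G(s)=m^\times[\,\lambda I+\omega^\times\;\;\;-\gamma\,].
\]
The last column is $-w\ne0$.
For $(\lambda,\omega)\ne0$, the left $3\times3$ block has rank two unless $\lambda=m\cdot\omega=0$, in which case it equals $\omega m^\top\neq0$.
We use two counts.
\begin{enumerate}
\item[(i)] The sensors blind to a nonzero matrix form a set of dimension at most $4$.
\item[(ii)] The sensors blind to two independent matrices, one of rank two, form a set of dimension at most $3$.
Indeed, a bilinear form of rank two is irreducible, so the two forms have no common factor.
\end{enumerate}
We discard finitely many sets of arrays, each of dimension at most $24$.

\emph{Step 1: regularity.}
Discard the arrays with three linearly dependent directions, three collinear positions, or two linearly dependent position vectors.
Discard those with a transversal, which form a set of dimension at most $4+5\cdot4$.
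By (i), the triples $(m,[\lambda:\omega],\text{array})$ with $(\lambda,\omega)\in\ker N(m)$ form a set of dimension at most $2+3+20$.
We may therefore also assume that $\rank N(m)=4$ for all but finitely many $m\in S^2$.

Suppose that a remaining array has a hidden path. Then $m(s)$ is not constant.
Otherwise $\omega\parallel m$, and $Uw(s)\in\spn(Am,C(m)m)$.
If $w$ is also constant, then $\omega=0$ and $\lambda Am=Uw$.
If it is not, then $U(m^\perp)=\spn(Am,C(m)m)$, which contains $Am$.
Both cases contradict \eqref{indep}.

Shrink the interval so that $N(m(s))$ has rank four.
The path then solves an analytic differential equation, so $R$ and $G$ are analytic.
Shrink it further so that $m'\ne0$, the vectors $m(s)$ are pairwise non-parallel, and none is parallel to any $u_i$ or any $r_i\times r_j$ with $i\ne j$.

Any two rows of $N(m)$ are now independent.
To see this, put $p_i=u_i\times m$ and regard vectors as pure quaternions.
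Row $i$ is the nonzero quaternion $-p_ir_i$.
A relation $p_ir_i=c\,p_jr_j$ gives $p_j^{-1}p_i=c\,r_jr_i^{-1}$, whose imaginary part forces $m\parallel r_i\times r_j$.
The unique linear relation among the five rows therefore involves at least three of them.
After shrinking again, there are three indices $j$ for which deleting row $j$ leaves an invertible matrix.

\emph{Step 2: there are many blind sensors.}
Let $\mathcal B$ be the set of all sensors blind to $G(s)$ for every $s$.
We claim that, after discarding further arrays, $\mathcal B$ has local dimension at least three at each of these three sensors.

Fix $j$, and consider the pairs $(\text{array},R_0)$ with the following properties.
The four rows other than $j$ are independent at $R_0$.
The solution through $R_0$ of these four rows of \eqref{hidden} is not constant.
Its set $\mathcal B$ contains sensor $j$ and has local dimension at most two there.

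The set $\mathcal B$ is defined by the vanishing at $R_0$ of all derivatives of $u^\top G\bar r$ along the solution.
These derivatives are polynomials in the data divided by powers of a nonzero determinant, and finitely many suffice by Hilbert's basis theorem.
So the pairs form a semialgebraic set, of dimension at most $20+3+2$.
By analyticity, $\mathcal B$ does not change when $R_0$ moves along the solution.
Every nonempty fibre over an array therefore contains an arc.
The arrays concerned form a set of dimension at most $24$, which we discard.

\emph{Step 3: $G$ has rank two.}
Suppose that $G(s)$ has rank one throughout.
As $m'\neq0$, we have $\omega\ne0$, so the left block is $\omega m^\top$ and $\omega=\beta(s)w$.
Then $w'=0$ and $G=w[\,\beta m^\top\;\;-1\,]$.
Each sensor satisfies either $u\cdot w=0$ or $\beta\,m\cdot r\equiv1$.
Positions of the second kind differ by multiples of $w$, because the $m(s)$ span $w^\perp$.
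By Step 1 there are at most two sensors of each kind, a contradiction.

We may thus assume that $G(s)$ has rank two for all $s$.
Its image is $m(s)^\perp$ and its kernel is a plane $\Lambda(s)\subset\R^4$.

\emph{Step 4: constant kernel.}
Suppose that $\Lambda$ is constant.
It is not contained in $\R^3\times\{0\}$, since it would then equal $m(s)^\perp\times\{0\}$.
So it has a basis $(q_1,0),(q_0,1)$. The vectors $q_0,q_1$ are independent because the last column of $G$ is nonzero. We have
\[
m\times(\lambda q_1+\omega\times q_1)=0,\qquad m\times(\lambda q_0+\omega\times q_0)=w .
\]
These are four scalar linear equations for $(\lambda,\omega)$.
A nonzero solution of the homogeneous system makes $\lambda I+\omega^\times$ map $\spn(q_0,q_1)$ into $\R m$.
This forces $\lambda=0$, $\omega\in\spn(q_0,q_1)$ and $m\parallel q_0\times q_1$.

Choose $s$ with $m(s)$ not parallel to $q_0\times q_1$.
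Locally $(\lambda,\omega)$ is then a rational function of $(\Lambda,R)$.
Hence $G$ and $G'$ are semialgebraic functions of these $4+3$ parameters.
They are independent, since $m^\top G=0$ and $m^\top G'=-m'^\top G\ne0$.
By (ii), the array lies in a set of dimension at most $7+15$, which we discard.

\emph{Step 5: moving kernel.}
Otherwise choose $s_1,s_2$ with $\Lambda_1\ne\Lambda_2$, where subscripts on $\Lambda,G,m$ denote evaluation at $s_1,s_2$.
One of the three sensors of Step 2 has its direction outside $\spn(m_1,m_2)$.

For $u\notin\spn(m_1,m_2)$, the rows $u^\top G_1$ and $u^\top G_2$ are nonzero.
They are proportional only if they lie in the intersection of the two row spaces, which is at most a line.
This confines $u$ to a fixed plane containing $m_1$ and to a different fixed plane containing $m_2$, so it happens for at most one pair $\pm u\in S^2$.
Near the chosen sensor, the fibres of $\mathcal B$ over $u$ are therefore at most lines, apart from one possible plane.
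By Step 2, the fibre is a line for an open set of $u$. For these $u$,
\begin{equation}\label{span}
u^\top G(s)\in\spn(u^\top G_1,u^\top G_2)\qquad\text{for all }s .
\end{equation}

Take $z_1\in\Lambda_1\setminus\Lambda_2$ and $z_2\in\Lambda_2\setminus\Lambda_1$.
Define the nonzero linear forms $X(u)=u^\top G_2z_1$ and $Y(u)=u^\top G_1z_2$.
Evaluating \eqref{span} on $z_1,z_2$ identifies its coefficients and gives the polynomial identity
\[
XY\,u^\top G=X\,(u^\top Gz_2)\,u^\top G_1+Y\,(u^\top Gz_1)\,u^\top G_2 .
\]
Suppose that $X,Y$ are not proportional.
As $G_1,G_2$ have rank two, $X$ divides $u^\top Gz_1$ and $Y$ divides $u^\top Gz_2$.
So $G(s)$ is a linear combination of $G_1,G_2$, with both coefficients nonzero for $s\ne s_1,s_2$.
Then $m(s)$ is orthogonal to the fixed independent vectors $G_2z_1$ and $G_1z_2$, which contradicts $m'\neq0$.

Thus $G_2z_1\parallel G_1z_2$ for all choices of $z_1,z_2$, and this direction is orthogonal to $m_1$ and $m_2$.
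The nonzero rows $m_1^\top G_2$ and $m_2^\top G_1$ both vanish on $\Lambda_1+\Lambda_2$, so they are proportional.
Rescale $G_2$ so that their sum is zero.
The map $k\mapsto(m_1\times k,m_2\times k)$ is an isomorphism from $\R^3$ onto
\[
\{(g_1,g_2): m_1\cdot g_1=m_2\cdot g_2=m_1\cdot g_2+m_2\cdot g_1=0\}.
\]
Applying this to each column gives a matrix $M$ with $G_1=m_1^\times M$ and $G_2=m_2^\times M$.
It has rank three because $\Lambda_1\ne\Lambda_2$.

By \eqref{span}, $G(s)=L(s)M$, where $u^\top L(s)u=0$ on an open set.
So $L(s)$ is skew-symmetric, and $m^\top G=0$ makes it a nonzero multiple of $m(s)^\times$.
Let $M_0$ be the left block of $M$.
Comparing left blocks shows that $z^\top M_0z$ is a multiple of $|z|^2$ on each plane $m(s)^\perp$.
By interlacing, that multiple is the middle eigenvalue of the symmetric part of $M_0$.
A nonzero quadratic form vanishes on at most two planes, so this symmetric part is scalar.

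Hence $M$ lies in a fixed vector space of dimension seven.
All five sensors are blind to the plane of matrices $\{z^\times M: z\perp m_1\times m_2\}$, which depends on $6+2$ parameters.
By (ii), the array lies in a set of dimension at most $8+15$.
After discarding this set, no array with a hidden path remains.
\end{proof}

\subsection{The number of axes}

\begin{theorem}\label{main}
Consider the model of Section 2, with the speed limit $V^*$ of Definition \ref{def}.
\begin{enumerate}
\item[(a)] An array has $V^*>0$ if and only if it has no transversal. In that case $V^*\ge\frac\delta2\sqrt{g\kappa/l}$.
\item[(b)] Every array with $n\le3$, and every pair of triaxial accelerometers, has $V^*=0$.
\item[(c)] The array $\mathcal A_4$ has $V^*=c/\sqrt l$, where $0<c<\infty$ does not depend on $l$.
Hence, for every $V>0$, the least number of axes in a $V$-admissible array is four.
\item[(d)] Outside closed sets of measure zero, arrays with $n=4$ have $V^*<\infty$ and arrays with $n\ge5$ have $V^*=\infty$.
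The array $\mathcal A_5$ has $V^*=\infty$.
\end{enumerate}
The observer of Theorem \ref{observer} applies for every $V$ below the bound in (a), and for every $V$ to the arrays with $n\ge5$ in (d).
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas \ref{lower} and \ref{slow} and Theorem \ref{observer}.

For (b), given three lines, choose a point on the first.
Take one plane through this point containing the second line, and one containing the third.
The two planes share a line through the point, which is a transversal.
For two triaxial accelerometers, a line through both positions is a transversal.

For (c), Lemmas \ref{exfour} and \ref{fast} and part (a) give $0<V^*<\infty$.
If all positions are multiplied by $k$, the motion $R(t/\sqrt k)$ produces the readings $y(t/\sqrt k)$.
So $V^*$ is divided by $\sqrt k$.

For (d), the function $\det N(e_1)$ is analytic on the connected space of four-axis arrays, and is not identically zero by Lemma \ref{exfour}.
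Lemma \ref{fast} applies outside its zero set.
For $n\ge5$, apply Lemma \ref{generic} to the first five sensors, followed by Lemma \ref{nohidden} and Theorem \ref{observer}.
Taking the closure of the exceptional semialgebraic set does not increase its dimension.
The claim for $\mathcal A_5$ follows from Lemma \ref{exfive} and Theorem \ref{observer}.
\end{proof}

\begin{remark}
No magnetometer axis can be removed, however many accelerometers are used.
If all magnetometer axes are orthogonal to some $z\ne0$, choose $R$ with $w\parallel z$.
The rest attitudes $\exp(\pm\psi e_3^\times)R$ have the same $\gamma$, and their values of $m$ differ by a multiple of $w$, so all their readings agree.
The least total number of scalar channels is therefore seven, compared with fifteen in \cite{Ng}.
\end{remark}

\section{CONCLUSIONS}

For a body rotating about a non-accelerating point with a known speed bound, a magnetometer and four well-placed accelerometer axes allow attitude and angular velocity to be estimated with finite noise gain, and three axes do not.
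The obstruction at low speed is a common transversal of the sensing lines.
At high speed, counter-rotating motions defeat almost every array of four axes, and a fifth axis almost always removes them.

We have not decided whether an exceptional four-axis array with $\det N\equiv0$ can have an infinite speed limit.
Unlike the observer of \cite{Ng}, ours is tuned to the speed bound, and its polynomial $P$ is obtained from an existence theorem, with no estimate of its size or of the noise gain.
Closed-form observers for $\mathcal A_4$ and $\mathcal A_5$ would be a natural next step.

\end{document}
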